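# The Exact One-pass Learning Curve with Subquadratic Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether quantum memory lets a streaming learner get more out of its examples. Consider a generalized linear model with $d$ Gaussian features, an arbitrary output channel, and $\alpha d$ examples that are each seen once. We determine the best accuracy attainable with $s$ qubits for every $d\ll s\ll d^2$. It is given by a scalar differential equation, the learning curve of classical on-line gradient methods. An algorithm with $O(d)$ qubits approaches this curve, and a learner with $cd^2$ qubits exceeds it with probability at most $e^{-cd}$. For halfspaces and large $\alpha$, the optimal prediction error is about $0.88/\alpha$, twice the error with unlimited memory. For noiseless regression, the optimal squared error is exactly $e^{-\alpha}$.

## 1 Introduction

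How much a learner can extract from a stream depends on how much it can remember. Halfspaces with Gaussian features are a standard example. With $n\gg d$ stored examples, the Bayes error is about $0.44\,d/n$ (Opper and Haussler, 1991; Barbier et al., 2019). The best rule that only updates a weight vector has error about $0.88\,d/n$ (Kinouchi and Caticha, 1992; Opper, 1996). Storing the examples takes quadratic memory. We study whether a subquadratic *quantum* memory can close any part of this gap.

Quadratic lower bounds for classical memory were conjectured by Steinhardt, Valiant and Wager (2016) and proved for parity learning by Raz (2016). They were then extended to many discrete problems (Garg, Raz and Tal, 2018). For Gaussian regression with tiny noise, Sharan, Sidford and Valiant (2019) showed that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ examples for sufficiently small error $\epsilon$. Gradient methods use $O(d\log(1/\epsilon))$. Dudeja and Hsu (2024) obtained trade-offs for tensor PCA and related models through communication complexity. Sharp constants are known for restricted classes, such as first-order methods (Celentano, Montanari and Wu, 2020) and, in the spiked Wigner model, low-degree polynomials (Fu et al., 2026).

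Much less is known for quantum memory, and classical bounds do not transfer automatically. Some extractors that defeat classical storage fail against exponentially smaller quantum storage (Gavinsky et al., 2007). Exponential space advantages have also been shown for learning from classical data (Zhao et al., 2026). The closest lower bound we know is due to Liu, Raz and Zhan (2023): learning parities on $d$ bits needs $\Omega(d^2)$ classical bits, or $\Omega(d)$ qubits, or exponentially many examples. It stops at a number of qubits proportional to the length of the target. This leaves open whether memory–sample lower bounds survive when the whole subquadratic memory is quantum.

We settle this question, with the exact constant, for Gaussian generalized linear models with $n=\alpha d$ examples. Throughout the range $d\ll s\ll d^2$, the optimal squared correlation with the target is the solution $q(\alpha)$ of one differential equation. We assume nothing about the output channel or the learner's running time. For halfspaces, the bound also covers learners that never output a classifier and measure their memory only after seeing the test point.

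The main difficulty is that one cannot condition on a quantum state. We therefore propagate the final success test backwards through the stream, and control the operator norm of its average over certain Gaussian measures. The central step shows that if these averages are exponentially small, then so is the average over the posterior of a fresh batch. It combines an operator moment inequality with a density bound for several independent posterior draws.

Some ingredients have precedents. High moments are a standard way to pay for the size of a classical memory (Garg, Raz and Tal, 2018; Sharan, Sidford and Valiant, 2019). Schatten norms play this role for quantum memory in Ben-Aroya, Regev and de Wolf (2008). Our peeling of the posterior is modeled on density-restoring partitions (Göös, Pitassi and Watson, 2017).

Section 2 defines the problem. Section 3 gives the algorithm and the main theorems, and Section 4 gives the analysis. Section 5 evaluates the curve in three models, and Section 6 concludes. The remaining proofs are in the appendix.

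## 2 Problem Formulation

### 2.1 Notation and Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The target is $w\sim N(0,I_d)$. Given $w$, the learner receives $n=\lfloor\alpha d\rfloor$ independent examples
$$x_i\sim N(0,I_d/d),\qquad y_i\sim \mathsf P(\cdot\mid\langle x_i,w\rangle).$$
Here $\mathsf P$ is any Markov kernel from $\mathbb R$ to a standard Borel space. Both $\mathsf P$ and $\alpha$ are fixed as $d\to\infty$.

A *learner with $s$ qubits* holds a state on $\mathbb C^N$, where $N=2^s$. It starts from a fixed state. On receiving $(x_i,y_i)$, it applies an arbitrary quantum channel that depends measurably on $(i,x_i,y_i)$. At the end it makes an arbitrary measurement whose outcome is a unit vector $\hat u$. Classical bits count as qubits, so classical and hybrid learners are included.

We score the learner by $\langle\hat u,w\rangle^2/d$. This is equivalent to squared error, because $\min_t|t\hat u-w|^2=|w|^2-\langle \hat u,w\rangle^2$.

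Let $\omega,\zeta$ be independent standard normal variables. For $q\in[0,1)$, put $Z=\sqrt q\,\omega+\sqrt{1-q}\,\zeta$ and draw $Y\sim\mathsf P(\cdot\mid Z)$. Define
$$g_q(Y,\omega)=\mathbb E[\zeta\mid Y,\omega],\qquad F(q)=(1-q)\,\mathbb E\,g_q(Y,\omega)^2 .$$
Then $0\le F(q)\le1-q$, and $F$ is locally Lipschitz on $[0,1)$ (Appendix A). The *learning curve* is the unique solution of
$$\frac{dq}{d\alpha}=F(q),\qquad q(0)=0. \tag{1}$$
It satisfies $q(\alpha)\le1-e^{-\alpha}<1$.

A quantity is *exponentially small* if it is at most $e^{-cd}$ for all large $d$, with $c>0$ independent of $d$ and of the learner.

**Remark 1.** Linear memory is necessary for any constant correlation. Let $A_w$ be the measurement operator of the event $\langle\hat u,w\rangle^2\ge\epsilon d$. Every state is at most $I$, so this event has probability at most $\operatorname{tr}\mathbb EA_w\le 2^{s+1}e^{-\epsilon d/2}$.

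**Challenges.** Once $s\gg d$, this dimension count says nothing. The memory can then hold a superposition over a whole net of candidate targets, with amplitudes that depend on every example. The labels may also be noiseless, in which case the posterior can be singular.

### 2.2 Relation with On-line Learning

For halfspaces, Eq. (1) is the curve of Kinouchi and Caticha (1992). They obtained it by optimizing the scalar weight with which each example is added to a weight vector. The optimal weight is proportional to $g_q$. Opper (1996) gave the related Bayesian scheme that replaces the posterior by a Gaussian after each example. These works describe particular algorithms. Our task is to show that no subquadratic quantum memory can usefully retain what the Gaussian approximation discards.

## 3 Algorithm

The algorithm keeps a direction and updates it once per batch. Each example changes a coordinate of the update by about $d^{-1/2}$, so the obvious implementation uses order $\log d$ bits per coordinate. We accumulate the changes as phases and read them by phase estimation, which takes a constant number of qubits per coordinate. The idea of accumulating small rotations from a classical stream appears in Aaronson and Drucker (2011) and Zhao et al. (2026).

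If $F(0)=0$, then $q\equiv0$ and no algorithm is needed. Otherwise fix an integer $T>\alpha$ and put $\delta=\alpha/T$. Define $r_0=0$ and
$$r_{t+1}=\frac{(r_t+\delta F(r_t))^2}{r_t+\delta F(r_t)+\delta^2F(r_t)^2/(1-r_t)}. \tag{2}$$
Let $\psi_t$ be $g_{r_t}$ truncated to a bounded interval. The truncation levels, the numbers $M_t,k_t$ and the grids below do not depend on $d$.

> **Algorithm 1: Mini-batch learning with phase registers**
>
> Set $v_0=(1,\dots,1)$. For $t=0,\dots,T-1$:
>
> 1. Let $u=v_t/|v_t|$. For each coordinate $j\le d$, prepare the uniform superposition of $|0\rangle,\dots,|2^{k_t}-1\rangle$.
> 2. For each of the next $\lfloor n/T\rfloor$ examples $(x,y)$, let $\Delta=\psi_t(y,\sqrt d\langle x,u\rangle)\,(x-\langle x,u\rangle u)$. Apply $|l\rangle\mapsto e^{2\pi \mathrm i\,l\Delta_j/M_t}|l\rangle$ to register $j$.
> 3. Measure each register in the Fourier basis. Rescale the outcome to $\hat S_j\in[-M_t/2,M_t/2)$.
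> 4. Round the entries of $\sqrt{r_td}\,u+\sqrt{1-r_t}\,\hat S$ to a finite grid, and store the result as $v_{t+1}$.
>
> Output $\hat u=v_T/|v_T|$.

Our main theorem says that this algorithm is optimal until the memory becomes quadratic.

**Theorem 1.** *Fix any output channel $\mathsf P$ and any $\alpha,\epsilon>0$.*

*(a) There is $c>0$ such that, for all large $d$, every learner with at most $cd^2$ qubits satisfies*
$$\Pr\big[\langle\hat u,w\rangle^2\ge(q(\alpha)+\epsilon)d\big]\le e^{-cd}.$$

*(b) If $F(0)>0$, then Algorithm 1 with suitable constants uses $O(d)$ qubits, including its classical bits, and*
$$\Pr\big[\langle\hat u,w\rangle/\sqrt d\ge\sqrt{q(\alpha)}-\epsilon\big]\to1.$$

A quantum state might be useful for prediction without revealing a weight vector. To cover this, let a *predictor* be a learner that receives a fresh point $x$ after the stream and then makes a $\pm1$-valued measurement depending on $x$.

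**Theorem 2.** *Let $y=\operatorname{sign}\langle x,w\rangle$ and fix $\alpha,\epsilon>0$. There is $c>0$ such that, for all large $d$, every predictor with at most $cd^2$ qubits errs with probability at least*
$$\tfrac1\pi\arccos\sqrt{q(\alpha)}-\epsilon .$$

By Theorem 1(b), the classifier $\operatorname{sign}\langle x,\hat u\rangle$ matches this bound.

**Comparison.** The bound of Liu, Raz and Zhan (2023) allows $O(d)$ qubits. Theorem 1 allows $cd^2$ qubits and determines the accuracy exactly. Their problem is different, and their bound extends to exponentially many examples, so neither result contains the other. Quadratic quantum communication bounds are known for exact linear algebra over finite fields (Sun and Wang, 2012), but these concern a fixed matrix and give no learning curve. For regression at fixed accuracy, Theorem 1 gives the $d\log(1/\epsilon)$ law of gradient methods with its exact constant. The bound of Sharan, Sidford and Valiant (2019) is classical and concerns much smaller errors.

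## 4 Theoretical Analysis

This section states the tools for the lower bound and then proves Theorem 1(a). We begin with the quantity that replaces conditioning on the memory.

**Definition 1.** A *test* is a measurable family $A=(A_w)_{w\in\mathbb R^d}$ of operators on $\mathbb C^N$ with $0\preceq A_w\preceq I$. For $q\in[0,1)$, let
$$\mathcal G_q=\{N(v,(1-q)I_d):|v|^2=qd\},\qquad \theta_q(A)=\sup_{\mu\in\mathcal G_q}\Big\|\int A_w\,d\mu(w)\Big\|.$$

Thus $\theta_q(A)$ is the best chance of passing the test for someone who knows a vector of squared correlation $q$ with $w$, and may prepare any state. The only member of $\mathcal G_0$ is the prior. The first lemma says that knowing less does not help.

**Lemma 1.** *For $q'<1$ and $a>0$ there is $a_1>0$ with the following property for large $d$. If $\theta_{q'}(A)\le e^{-ad}$, then $\theta_r(A)\le e^{-a_1d}$ for all $r\in[0,q']$.*

Now fix $\mu=N(v,(1-q)I)\in\mathcal G_q$, and write $v=\sqrt{qd}\,u_0$ with $|u_0|=1$. Draw $w\sim\mu$ and a batch $D=(X,y)$ of $b=\lceil\delta d\rceil$ examples, where $X\in\mathbb R^{b\times d}$. Let $\nu_D$ be the posterior of $w$. For a unit vector $u$, put
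$$\mathcal C(u,r)=\{w:\langle w,u\rangle\ge\sqrt{rd}\}.$$
The next lemma limits the progress available from one batch, even with unlimited memory.

**Lemma 2.** *For every $\eta>0$ there is $\delta_0>0$ such that the following holds. Let $0<\delta\le\delta_0$, $q\in[0,1)$ and $q'=q+\delta(F(q)+\eta)$. Then*
$$\sup_{\mu\in\mathcal G_q}\ \mathbb E_D\sup_{|u|=1}\nu_D(\mathcal C(u,q'))\quad\text{is exponentially small.} \tag{3}$$

Lemma 2 cannot simply be iterated, because $\nu_D$ contains much more than one good direction. We must show that the rest is lost in compression. The following inequality does this without any commutativity assumption.

**Lemma 3.** *Let $\nu$ be a random measure of mass at most one, let $\mu'$ be a probability measure, and let $p\ge1$ be an integer. Suppose that $\mathbb E\,\nu^{\otimes p}\le B^p\mu'^{\otimes p}+R$, where $R$ is a positive measure of mass at most $\gamma^p$. Then every test satisfies*
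$$\mathbb E\Big\|\int A\,d\nu\Big\|^p\le N\Big(B^p\Big\|\int A\,d\mu'\Big\|^{p/2}+\gamma^p\Big).$$

We will take $p$ proportional to $d$. After taking $p$-th roots, $cd^2$ qubits cost only a factor $e^{O(cd)}$.

The hypothesis of Lemma 3 will come from symmetry. Let $O$ be Haar distributed on the orthogonal maps that fix $u_0$. A single posterior can be singular, but several draws from it have a controlled density after a common random rotation.

**Lemma 4.** *Let $b\le d/4$ and $1\le p\le d/8$. Fix $D$ such that $X$ has rank $b$ and the projection of $u_0$ on $\ker X$ has norm at least $1/2$. Draw $w_1,\dots,w_p$ independently from $\nu_D$. For large $d$, the Lebesgue density of $(Ow_1,\dots,Ow_p)$ is at most*
$$e^{Cp^2}(2\pi e)^{-dp/2}\det(G/d)^{-(d-p-2)/2}.$$
*Here $G$ is the Gram matrix of the projections of the $p$ vectors on $u_0^\perp$, and $C$ depends only on $q$.*

These lemmas lead to the central step.

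**Theorem 3.** *Let $0\le q<q'<1$ and $0<\delta\le1/8$, and suppose that (3) holds. For every $a>0$ there are $a',c>0$ with the following property for large $d$. If $N\le2^{cd^2}$ and $\theta_{q'}(A)\le e^{-ad}$, then*
$$\sup_{\mu\in\mathcal G_q}\mathbb E_D\Big\|\int A_w\,d\nu_D(w)\Big\|\le e^{-a'd}.$$

### 4.1 Proof of Theorem 1(a)

Let $\rho_w$ be the final memory state, averaged over the examples given $w$. We prove a statement about all tests.

> **(∗)** For every $q_*\in(q(\alpha),1)$ and $a>0$ there is $c>0$ such that, for large $d$, the conditions $s\le cd^2$ and $\theta_{q_*}(A)\le e^{-ad}$ imply $\mathbb E_w\operatorname{tr}(\rho_wA_w)\le e^{-cd}$.

Put $\delta=\alpha/T$, $q_0=0$ and $q_{t+1}=q_t+\delta(F(q_t)+\eta)$. Since $F$ is locally Lipschitz, $q_T\to q(\alpha)$ as $\eta,\delta\to0$. Choose $\eta$ and then $T$ so that $q_T\le q_*$ and $\delta\le\min(\delta_0,1/8)$.

Split the stream into $T$ batches of size $\lceil\delta d\rceil$, adding ignored examples if needed. Let $\Lambda_{t,D}$ be the channel applied during batch $t$ when that batch equals $D$. Its adjoint $\Lambda_{t,D}^*$ is positive and unital. Hence
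$$A^T_w=A_w,\qquad A^{t-1}_w=\mathbb E\big[\Lambda^*_{t,D}(A^t_w)\mid w\big]$$
defines a sequence of tests. The batches are independent given $w$, so $\operatorname{tr}(\rho_wA_w)=\operatorname{tr}(\rho_{\rm init}A^0_w)$.

For $\mu\in\mathcal G_{q_{t-1}}$, Bayes' rule and linearity give
$$\Big\|\int A^{t-1}d\mu\Big\|=\Big\|\mathbb E_D\,\Lambda^*_{t,D}\Big(\int A^t\,d\nu_D\Big)\Big\|\le\mathbb E_D\Big\|\int A^t\,d\nu_D\Big\| .$$
By Lemma 1, $\theta_{q_T}(A^T)$ is exponentially small. By Lemma 2 and Theorem 3, exponential smallness passes from $\theta_{q_t}(A^t)$ to $\theta_{q_{t-1}}(A^{t-1})$ when $c$ is small enough. There are only $T$ steps, so one $c>0$ serves for all of them. Finally, $\mathbb E_w\operatorname{tr}(\rho_{\rm init}A^0_w)\le\theta_0(A^0)$. This proves (∗).

Now let $\Pi$ be the learner's final measurement, and set
$$A_w=\Pi\{u:\langle u,w\rangle^2\ge(q(\alpha)+\epsilon)d\}.$$
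Choose $q_*<1$ strictly between $q(\alpha)$ and $q(\alpha)+\epsilon$. Under any $\mu\in\mathcal G_{q_*}$, the variable $\langle u,w\rangle$ is Gaussian, with variance at most one and mean at most $\sqrt{q_*d}$ in absolute value. Therefore
$$\int A\,d\mu=\int\mu\{w:\langle u,w\rangle^2\ge(q(\alpha)+\epsilon)d\}\,\Pi(du)\preceq e^{-ad}I$$
for some $a>0$. Applying (∗) completes the proof. ∎

The proof restricts the memory only at the $T$ batch boundaries. The learner may use unlimited space within a batch.

## 5 Examples

**Noiseless regression.** If $y=\langle x,w\rangle$, then $g_q=\zeta$ and $F(q)=1-q$. The optimal squared error per coordinate is therefore $e^{-\alpha}$. For each fixed $\epsilon\in(0,1)$, reaching squared error $\epsilon$ with $o(d^2)$ qubits takes $(1-o(1))\,d\ln(1/\epsilon)$ examples. With unlimited memory, $d$ examples determine $w$.

**Halfspaces.** Let $\varphi,\Phi$ be the normal density and distribution function, and let $t=\omega\sqrt{q/(1-q)}$. Then $g_q=Y\varphi(t)/\Phi(Yt)$, so
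$$F(q)=(1-q)\,\mathbb E\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)}\sim J(1-q)^{3/2}\quad(q\to1),\qquad J=\frac1{\sqrt{2\pi}}\int\frac{\varphi(t)^2\,dt}{\Phi(t)\Phi(-t)}\approx0.72 .$$
Eq. (1) gives $\sqrt{1-q(\alpha)}\sim2/(J\alpha)$. The optimal prediction error is thus asymptotic to $2/(\pi J\alpha)\approx0.88/\alpha$. With unlimited memory, the optimal squared correlation solves $q(1-q)=\alpha F(q)$ (Barbier et al., 2019), and the error is asymptotic to $1/(\pi J\alpha)$. The factor of two therefore holds for every subquadratic quantum memory. In both statements $d\to\infty$ first.

**Even channels.** If $\mathsf P(\cdot\mid z)=\mathsf P(\cdot\mid-z)$, as in phase retrieval, then $F(0)=0$ and $q\equiv0$. No one-pass learner with $o(d^2)$ qubits reaches constant correlation from $O(d)$ examples. Kovačević et al. (2026) separate full-batch gradient methods from one-pass SGD for such a channel. Theorem 1 shows that the failure at linear sample size is shared by all of these learners.

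## 6 Conclusion

For Gaussian generalized linear models with linearly many examples, we have found the exact one-pass learning curve for every quantum memory size between $d$ and $d^2$. A linear number of qubits approaches the classical on-line curve, and a subquadratic number cannot exceed it. The result is limited to one pass, Gaussian features and prior, and fixed $\alpha$. The constant $c$ deteriorates with $\alpha$, in part because of the square root in Lemma 3. The argument therefore does not give exponential sample lower bounds, such as the one sought for parity learning.

## A Preliminary

We use the following published facts.

**Derivative of the MMSE** (Guo et al., 2011). Let $Z$ have finite fourth moment, and let $Z'$ be an independent standard normal. The function $\gamma\mapsto\mathbb E\operatorname{Var}(Z\mid\sqrt\gamma Z+Z')$ is continuous on $[0,\infty)$. For $\gamma>0$, its derivative is $-\mathbb E[\operatorname{Var}(Z\mid\sqrt\gamma Z+Z')^2]$.

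In Section 2.1 we have $F(q)=1-q-\mathbb E\operatorname{Var}(Z\mid Y,\omega)$. The variable $\omega$ is a Gaussian observation of $Z$ with $\gamma=q/(1-q)$, and it is independent of $Y$ given $Z$. Apply the fact conditionally on $Y$. The derivative in $\gamma$ is at most $\mathbb EZ^4=3$ in absolute value, so $F$ is locally Lipschitz on $[0,1)$.

**Singular values** (Davidson and Szarek, 2001). Let $X$ be $b\times d$ with $b\le d$ and independent $N(0,1/d)$ entries. Its singular values lie within $\sqrt{b/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$.

**Wishart density** (Muirhead, 1982). The Gram matrix of $p\le k$ independent standard Gaussian vectors in $\mathbb R^k$ has density
$$W_k(G)=\frac{\det(G)^{(k-p-1)/2}e^{-\operatorname{tr}G/2}}{2^{kp/2}\,\Gamma_p(k/2)},\qquad \Gamma_p(k/2)=\pi^{p(p-1)/4}\prod_{j=0}^{p-1}\Gamma\Big(\frac{k-j}2\Big).$$

We also use Gaussian concentration and the inequalities of Hoeffding and Bernstein. For $\varepsilon\le1$, the unit sphere in $\mathbb R^k$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^k$. A noncentral $\chi^2_k$ variable stochastically dominates a central one.

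## B Proof of Lemmas

### B.1 Proof of Lemma 1

A measure $N(v,(1-r)I)\in\mathcal G_r$ is a mixture of the measures $\mu_1=N(v_1,(1-q')I)$, where $v_1\sim N(v,(q'-r)I)$. Put $\tau^2=a(1-q')/2$. Since $\mathbb E|v_1|^2=q'd$, Gaussian concentration places $v_1$ within $\tau\sqrt d$ of some $v_2$ with $|v_2|^2=q'd$. The failure probability is exponentially small, uniformly in $r$ and $v$.

Let $\mu_2=N(v_2,(1-q')I)\in\mathcal G_{q'}$. For a unit vector $\phi\in\mathbb C^N$, the function $f(w)=\langle\phi,A_w\phi\rangle$ takes values in $[0,1]$. By Cauchy–Schwarz,
$$\int f\,d\mu_1\le\exp\Big(\frac{|v_1-v_2|^2}{2(1-q')}\Big)\Big(\int f\,d\mu_2\Big)^{1/2}\le e^{-ad/4}.$$
Average over $v_1$, and take the supremum over $\phi$. ∎

### B.2 Proof of Lemma 2

It suffices to bound $\Pr[\langle u,w\rangle^2\ge q'd]$ uniformly over measurable unit vectors $u=u(D)$. Write $w=v+\sqrt{1-q}\,\xi$ with $\xi$ standard Gaussian. Choose a unit vector $u_1=u_1(D)\perp u_0$ such that $u\in\operatorname{span}(u_0,u_1)$. Then
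$$\langle u,w\rangle^2\le\langle u_0,w\rangle^2+(1-q)\langle u_1,\xi\rangle^2 .$$
The first term is at most $(q+\delta\eta/4)d$, except with exponentially small probability. We show that the same kind of bound holds for the event
$$(1-q)\langle u_1,\xi\rangle^2\le b\,(F(q)+\eta/2). \tag{4}$$

Let $\Sigma=XX^\top$ and $\zeta=X\xi\in\mathbb R^b$. Then $\xi=X^\top\Sigma^{-1}\zeta+\xi_K$. Given $X$, the vector $\zeta$ has law $N(0,\Sigma)$, and $\xi_K$ is an independent standard Gaussian vector in $\ker X$. With $\omega=\sqrt d\,Xu_0$, the labels satisfy $y_i\sim\mathsf P(\cdot\mid\sqrt q\,\omega_i+\sqrt{1-q}\,\zeta_i)$.

Let $\Pr^\circ$ be the law obtained by drawing $\zeta\sim N(0,I_b)$ instead, with all else unchanged. Assume $\delta\le1/100$. Let $\mathcal E$ be the event that $|\zeta|^2\le2b$ and that all singular values of $X$ lie within $2\sqrt\delta$ of $1$. Its complement is exponentially unlikely under the true law. On $\mathcal E$,
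$$\frac{d\Pr}{d\Pr^\circ}=\det(\Sigma)^{-1/2}\exp\big(\tfrac12\zeta^\top(I-\Sigma^{-1})\zeta\big)\le e^{C\sqrt\delta\,b} \tag{5}$$
for an absolute constant $C$.

Under $\Pr^\circ$, the triples $(\omega_i,\zeta_i,y_i)$ are independent copies of the triple in Section 2.1. Given $D$, the $\zeta_i$ are independent, and the law of $\zeta_i$ depends only on $(\omega_i,y_i)$.

Fix $\tau\in(0,1)$. Let $\bar\zeta_i$ be $\zeta_i$ clipped to $[-M,M]$, where $M=M(\tau)$ is such that $\mathbb E^\circ(\zeta_i-\bar\zeta_i)^2\le\tau^2/4$. Put $\bar g_i=\mathbb E^\circ[\bar\zeta_i\mid\omega_i,y_i]$. Then $\|\bar g_i\|_{L^2}\le\|g_q\|_{L^2}+\tau/2$. The vector $\ell=\Sigma^{-1}Xu_1$ is a function of $D$, and $|\ell|\le1+3\sqrt\delta$ when the singular values are as in $\mathcal E$. We have
$$\langle u_1,\xi\rangle=\langle\ell,\bar g\rangle+\langle\ell,\bar\zeta-\bar g\rangle+\langle\ell,\zeta-\bar\zeta\rangle+\langle u_1,\xi_K\rangle .$$
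Consider the four bounds
$$|\bar g|\le(\|g_q\|_{L^2}+\tau)\sqrt b,\quad|\langle\ell,\bar\zeta-\bar g\rangle|\le\tau\sqrt b,\quad|\zeta-\bar\zeta|\le\tau\sqrt b,\quad|\langle u_1,\xi_K\rangle|\le\tau\sqrt b .$$
Apply, in order, Hoeffding's inequality, Hoeffding's inequality given $D$, Bernstein's inequality, and the Gaussian tail bound given $D$. The $\Pr^\circ$-probability that $\mathcal E$ holds and one of the four bounds fails is at most $8e^{-\kappa b}$. Here $\kappa>0$ depends only on $\tau$, and in particular not on $\delta$ or $q$.

Since $\|g_q\|_{L^2}\le1$, the four bounds give
$$(1-q)\langle u_1,\xi\rangle^2\le b\,\big(F(q)+O(\tau+\sqrt\delta)\big).$$
Choose $\tau$ small in terms of $\eta$. Then choose $\delta_0$ so that this implies (4) and so that $C\sqrt{\delta_0}\le\kappa/2$. By (5), inequality (4) fails with true probability at most $\Pr[\mathcal E^c]+8e^{-\kappa b/2}$. ∎

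### B.3 Proof of Lemma 3

The operator $\int A\,d\nu$ is positive, so
$$\Big\|\int A\,d\nu\Big\|^p\le\operatorname{tr}\Big(\int A\,d\nu\Big)^p\le\int|\operatorname{tr}(A_{w_1}\cdots A_{w_p})|\,d\nu^{\otimes p}.$$
The integrand is nonnegative and at most $N$. After taking expectations, the measure $R$ contributes at most $N\gamma^p$.

For the other part, put $\theta=\|\int A\,d\mu'\|$. Cauchy–Schwarz for the trace gives
$$|\operatorname{tr}(A_{w_1}\cdots A_{w_p})|^2\le N\operatorname{tr}(A_{w_1}\cdots A_{w_p}A_{w_p}\cdots A_{w_1}).$$
Since $A_w^2\preceq A_w$, we have $\int A_w^2\,d\mu'\preceq\theta I$. Integrate the right side over $w_p$, then over $w_{p-1}$, and so on. The result is at most $N^2\theta^p$. Hence $\int|\operatorname{tr}(A_{w_1}\cdots A_{w_p})|\,d\mu'^{\otimes p}\le N\theta^{p/2}$. ∎

### B.4 Proof of Lemma 4

Put $m=1-q$ and $K=\ker X$. The labels depend on $w$ only through $Xw$. A draw from $\nu_D$ therefore has the form
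$$w=v+h+\sqrt m\,\xi_K, \tag{6}$$
where $h\in K^\perp$ is random and $\xi_K$ is an independent standard Gaussian vector in $K$.

Let $u_K$ be the normalized projection of $u_0$ on $K$. The space $K'=K\cap u_0^\perp$ is the orthogonal complement of $u_K$ in $K$, and has dimension $k'=d-b-1$. Write the draws as
$$w_i=(v+h_i+\sqrt m\,t_iu_K)+\sqrt m\,\xi_i',$$
where $t_i$ is standard normal and $\xi'_i$ is standard Gaussian in $K'$.

The term in parentheses is orthogonal to $K'$, and so is its projection on $u_0^\perp$. Given all $h_i$ and $t_i$, the matrix $G$ is thus a translate of $m$ times a Wishart matrix with $k'$ degrees of freedom. Given the $h_i$, the coordinates $\langle w_i,u_0\rangle$ are functions of the $t_i$, and they are independent normals of variance at least $m/4$. So these $p$ coordinates and $G$ have a joint density bounded by $e^{O(p^2)}\max W_{k'}$.

Let $k=d-1$. After rotation by $O$, the projections on $u_0^\perp$ are uniformly distributed among the $p$-tuples with Gram matrix $G$. The same is true for independent standard Gaussian vectors in $\mathbb R^k$. Dividing their density by $W_k$ gives the factor that converts a density of $G$ into a density of the tuple. The density we want is therefore at most
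$$e^{O(p^2)}\,\max W_{k'}\cdot\Gamma_p(k/2)\,\pi^{-kp/2}\det(G)^{-(k-p-1)/2}. \tag{7}$$

For $d/2\le l\le d$ and $p\le d/8$, Stirling's formula gives
$$\log\Gamma_p(l/2)=\frac{lp}2\log\frac l{2e}-\frac{p(p+1)}4\log d+O(p^2).$$
The density $W_l$ is maximal at $(l-p-1)I$, so
$$\log\max W_l=-\frac{p(p+1)}4\log d+O(p^2).$$
Substitute these into (7), together with $\det G=d^p\det(G/d)$. The terms in $p(p+1)\log d$ cancel. The logarithm of (7) becomes
$$\frac{kp}2\log\frac{k}{2\pi e\,d}-\frac{k-p-1}2\log\det(G/d)+O(p^2).$$
Since $k=d-1$, this is the stated bound. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 3

By Lemma 1, $\theta_r(A)\le e^{-a_1d}$ for all $r\le q'$. The constants $C_1,C_2,C_3$ below depend only on $q$ and $q'$. Fix $\varepsilon>0$ with $\varepsilon\le(1-q')/20$ and $C_3\varepsilon\le a_1/4$.

Fix $\mu\in\mathcal G_q$. Call $D$ *good* if it meets the conditions of Lemma 4 and
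$$\sup_u\nu_D(\mathcal C(u,q'))\le e^{-c_0d}.$$
The kernel of $X$ is a uniformly random subspace of dimension at least $3d/4$. Together with (3) and Markov's inequality, this shows that $D$ is good except with exponentially small probability, for a small enough constant $c_0\in(0,\varepsilon]$. The complement of the shell
$$\mathcal S=\{w:\big||w|^2-d\big|\le\varepsilon d\}$$
has exponentially small $\mu$-measure.

For every orthogonal $O$ fixing $u_0$, the triple $(XO^\top,y,Ow)$ has the same law as $(X,y,w)$. Hence
$$\mathbb E_D\Big\|\int A_w\,d\nu_D\Big\|=\mathbb E_D\mathbb E_O\Big\|\int A_{Ow}\,d\nu_D\Big\| .$$
It thus suffices to show that $\mathbb E_O\|\int_{\mathcal S}A_{Ow}\,d\nu_D\|$ is exponentially small, uniformly over good $D$. Fix such a $D$, and write $\nu=\nu_D$. Set
$$L=\lceil q'/\varepsilon\rceil,\qquad\beta=c_0/(L+1),\qquad p=\lfloor\kappa d\rfloor,$$
where $\kappa\in(0,\varepsilon]$ satisfies $\kappa\log(3/\varepsilon)\le\beta/2$.

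**Step 1: Peel the posterior.** For $j=0,\dots,L$, let $\sigma_j=q'(1-j/L)$ and $\tau_j=e^{-(L+1-j)\beta d}$. Start with the remainder $\mathcal R=\mathcal S$. For $j=1,\dots,L$ in turn, do the following. While some unit vector $u$ has $\nu(\mathcal R\cap\mathcal C(u,\sigma_j))>\tau_j$, remove this intersection from $\mathcal R$ and call it a piece of level $j$.

There are finitely many pieces. After level $j$, we have $\nu(\mathcal R\cap\mathcal C(u,\sigma_j))\le\tau_j$ for every $u$. This also holds for $j=0$, because $D$ is good. Two halfspaces cover $\mathbb R^d$ and $\sigma_L=0$, so the final remainder has mass at most $2e^{-\beta d}$. By the triangle inequality, it suffices to prove a uniform bound for $\nu$ conditioned on one piece.

Let $\bar\nu$ be this conditional measure for a piece of level $j$, cut out by $u$. Put $r=\sigma_j$ and $\bar v=\sqrt{rd}\,u$. Then:

1. $\bar\nu\le e^{\varepsilon d}\nu$, because $\tau_j\ge e^{-c_0d}$.
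2. $\bar\nu$-almost surely, $w\in\mathcal S$ and $|w-\bar v|^2\le(1-r+\varepsilon)d$.
3. $\bar\nu(\mathcal C(u',r+\varepsilon))\le\tau_{j-1}/\tau_j=e^{-\beta d}$ for every unit vector $u'$.

**Step 2: Independent draws span a large volume.** Fix a subspace $V$ of dimension at most $p$. For $w\sim\bar\nu$, put
$$Q=\frac{\operatorname{dist}(w,V)^2}{(1-r)d}.$$
Apply property 3 to an $\varepsilon$-net of the unit sphere of $V$. Except with probability $(3/\varepsilon)^pe^{-\beta d}\le e^{-\beta d/2}$, the projection of $w$ on $V$ has squared norm at most
$$(\sqrt{r+\varepsilon}+2\varepsilon)^2d\le(r+9\varepsilon)d.$$
In that case $Q\ge1-10\varepsilon/(1-q')\ge e^{-C_1\varepsilon}$.

We also need a crude bound for the exceptional event. The space $\ker X\cap V^\perp$ has dimension $k\ge d/2$. By (6), under $\nu$ the variable $\operatorname{dist}(w,V)^2$ stochastically dominates $(1-q)\chi_k^2$. For $t=d/8$ and large $d$,
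$$\mathbb E(\chi^2_k)^{-t}=2^{-t}\,\frac{\Gamma(k/2-t)}{\Gamma(k/2)}\le(k-2t-2)^{-t}\le(d/5)^{-t}.$$
With property 1, this gives $\mathbb E_{\bar\nu}Q^{-d/8}\le e^{C_2d}$.

Let $\lambda=\min\{1/16,\ \beta/(32C_2)\}$. Hölder's inequality on the exceptional event yields
$$\mathbb E_{\bar\nu}Q^{-\lambda d}\le e^{C_1\varepsilon\lambda d}+e^{8\lambda C_2d}e^{-\beta d/4}\le2e^{C_1\varepsilon\lambda d}. \tag{8}$$

Now draw $w_1,\dots,w_p$ independently from $\bar\nu$, and define $G$ as in Lemma 4. By Gram–Schmidt,
$$\det G=\prod_{i=1}^p\operatorname{dist}\big(w_i,\operatorname{span}(u_0,w_1,\dots,w_{i-1})\big)^2 .$$
Apply (8) conditionally to each factor, and then use Markov's inequality. Except with probability $(2e^{-\varepsilon\lambda d})^p$,
$$\det(G/d)\ge\big((1-r)e^{-(C_1+1)\varepsilon}\big)^p . \tag{9}$$

**Step 3: Compare with a product Gaussian.** Rotation by $O$ does not change $G$. By Lemma 4 and property 1, on the set (9) the density of $(Ow_1,\dots,Ow_p)$ is at most
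$$e^{O(\varepsilon)dp}\,(2\pi e(1-r))^{-dp/2}. \tag{10}$$
Here we used $p\le\varepsilon d$ to absorb the factor $e^{Cp^2}$.

Take an $\varepsilon\sqrt d$-net $\mathcal N$ of the sphere of radius $\sqrt{rd}$, with $|\mathcal N|\le(3/\varepsilon)^d$. For $v'\in\mathcal N$, let $\mathcal E_{v'}$ be the event $|O\bar v-v'|\le\varepsilon\sqrt d$. These events cover all values of $O$.

On $\mathcal E_{v'}$, property 2 gives $|Ow_i-v'|^2\le(1-r+5\varepsilon)d$ for every $i$. On this ball, the measure $\mu'=N(v',(1-r)I)\in\mathcal G_r$ has density at least $e^{-O(\varepsilon)d}(2\pi e(1-r))^{-d/2}$. Let $\nu'$ be the random measure that equals the image of $\bar\nu$ under $O$ on $\mathcal E_{v'}$, and is zero otherwise. Comparing with (10), we obtain
$$\mathbb E_O\,\nu'^{\otimes p}\le e^{C_3\varepsilon dp}\mu'^{\otimes p}+R .$$
Here $R$ is the part on which (9) fails, so its mass is at most $(2e^{-\varepsilon\lambda d})^p$.

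**Step 4: Apply the moment inequality.** Use Lemma 3 for each $v'$, sum over $\mathcal N$, and take $p$-th roots. By Jensen's inequality,
$$\mathbb E_O\Big\|\int A_{Ow}\,d\bar\nu\Big\|\le\big(N(3/\varepsilon)^d\big)^{1/p}\Big(e^{C_3\varepsilon d}\,\theta_r(A)^{1/2}+2e^{-\varepsilon\lambda d}\Big).$$
The last factor is at most $e^{-a_1d/4}+2e^{-\varepsilon\lambda d}$. The first factor is at most $e^{cd/\kappa+O(1)}$. With $c=\frac\kappa2\min\{a_1/4,\varepsilon\lambda\}$, the product is exponentially small. No constant depends on $\mu$, $D$, the piece or the test. ∎

### C.2 Proof of Theorem 1(b)

By (2), $r_t+\delta F(r_t)-\delta^2\le r_{t+1}\le r_t+\delta F(r_t)$. Hence $r_T\to q(\alpha)$ as $T\to\infty$. Fix $T$ with $\sqrt{r_T}\ge\sqrt{q(\alpha)}-\epsilon/2$. Since $F(0)>0$, we have $0<r_t<1$ for $t\ge1$.

**One batch.** Condition on $w$ and on the current direction $u$. Write $w/\sqrt d=\rho u+\sigma u'$, where $u'\perp u$ is a unit vector and $\sigma\ge0$. The variables $\omega_i=\sqrt d\langle x_i,u\rangle$ and $\zeta_i=\sqrt d\langle x_i,u'\rangle$ are independent standard normals, and $y_i\sim\mathsf P(\cdot\mid\rho\omega_i+\sigma\zeta_i)$. Put $\psi^{(i)}=\psi_t(y_i,\omega_i)$. The sum $S$ of the vectors $\Delta$ in the batch can be represented as
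$$S=\frac1{\sqrt d}\Big(\sum_i\psi^{(i)}\zeta_i\Big)u'+\frac1{\sqrt d}\Big(\sum_i(\psi^{(i)})^2\Big)^{1/2}\xi, \tag{11}$$
where $\xi$ is an independent standard Gaussian vector in $\{u,u'\}^\perp$. Since $\psi_t$ is bounded, Chebyshev's inequality gives, in probability,
$$\frac{\langle S,w\rangle}d=\sigma\delta\,\mathbb E[\psi_t\zeta]+o(1),\qquad\frac{|S|^2}d=\delta\,\mathbb E\psi_t^2+\delta^2(\mathbb E[\psi_t\zeta])^2+o(1).$$

For bounded $\psi_t$, both expectations are continuous in $(\rho,\sigma)$ on $\sigma>0$, because $(\omega,\rho\omega+\sigma\zeta)$ has a nondegenerate Gaussian density. At $(\rho,\sigma)=(\sqrt{r_t},\sqrt{1-r_t})$, both tend to $F(r_t)/(1-r_t)$ as the truncation is removed. With these limiting values, the vector $v=\sqrt{r_td}\,u+\sqrt{1-r_t}\,S$ has
$$\frac{\langle v,w\rangle}d=r_t+\delta F(r_t),\qquad\frac{|v|^2}d=r_t+\delta F(r_t)+\frac{\delta^2F(r_t)^2}{1-r_t}.$$
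By (2), its correlation with $w$ is $\sqrt{r_{t+1}}$.

Also $|w|^2/d\to1$. So for each tolerance $\tau_{t+1}>0$, there are a truncation level and a tolerance $\tau_t>0$ with the following property. Suppose that $|\rho-\sqrt{r_t}|\le\tau_t$, and that reading and rounding change $v$ by at most $\tau_t\sqrt d$. Then, with probability tending to one, the next correlation is within $\tau_{t+1}$ of $\sqrt{r_{t+1}}$, and $|v_{t+1}|/\sqrt d$ is bounded below.

Choose these parameters backwards from $\tau_T=\epsilon/2$. The initial correlation tends to $0=\sqrt{r_0}$.

**Reading the registers.** We choose the remaining constants forwards in $t$. Inductively, the entries of $\sqrt d\,u$ are bounded by a constant. By (11), with probability tending to one, $S$ is a linear combination with bounded coefficients of $w$, $\sqrt d\,u$ and a standard Gaussian vector in $\mathbb R^d$, up to an error of norm $o(\sqrt d)$. For any $\tau>0$, a large constant $M=M_t$ therefore gives
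$$\sum_jS_j^2\,\mathbf 1\{|S_j|>M/4\}\le\tau d$$
with probability tending to one. On these coordinates, $|\hat S_j-S_j|\le3|S_j|$.

Let $k=k_t$. Before measurement, register $j$ is in the state $2^{-k/2}\sum_le^{2\pi\mathrm i\,lS_j/M}|l\rangle$. Summing a geometric series shows that a Fourier outcome at circular distance $z>0$ from $2^kS_j/M$ has probability at most $1/(4z^2)$. The mean squared error of $\hat S_j$ modulo $M$ is thus at most $M^22^{-k}/4$.

If $|S_j|\le M/4$, the actual error is at most three times the error modulo $M$. Given $S$, these errors are independent and bounded. For a large constant $k$, Hoeffding's inequality shows that their squares sum to at most $\tau d$ with probability tending to one.

A small $\tau$ and a fine enough finite grid now make the total error at most $\tau_t\sqrt d$. The entries of $\sqrt d\,v_{t+1}/|v_{t+1}|$ are again bounded, which completes the induction. The algorithm stores a constant number of bits and qubits per coordinate. ∎

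### C.3 Proof of Theorem 2

The predictor's measurement at $x$ is described by a Hermitian operator $M_x$ with $\|M_x\|\le1$. Put
$$f_w(x)=\operatorname{sign}\langle x,w\rangle,\qquad H_w=\mathbb E_x[f_w(x)M_x].$$
The error probability is $\frac12-\frac12\mathbb E_w\operatorname{tr}(\rho_wH_w)$.

Fix $q_*\in(q(\alpha),1)$ and a small $\tau>0$, and put $\beta=\frac2\pi\arcsin\sqrt{q_*}$. Let $A_w$ be the spectral projection of $H_w$ on $(\beta+3\tau,\infty)$. We show that $\theta_{q_*}(A)$ is exponentially small.

Fix $\mu=N(v,(1-q_*)I)\in\mathcal G_{q_*}$. Let $\bar f=\int f_w\,d\mu$ and $\tilde f_w=f_w-\bar f$. Then
$$\bar f(x)=2\Phi\Big(\frac{\langle x,v\rangle}{\sqrt{1-q_*}\,|x|}\Big)-1 .$$
The Gaussian arcsine identity gives $\|\bar f\|_{L^1}\to\beta$, so $\|\bar f\|_{L^1}\le\beta+\tau$ for large $d$. It also gives
$$\langle f_w,f_{w'}\rangle_{L^2}=\frac2\pi\arcsin\frac{\langle w,w'\rangle}{|w||w'|}.$$
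For independent $w,w'\sim\mu$, this is within $\tau^2/8$ of $\frac2\pi\arcsin q_*$, except with exponentially small probability. By Fubini's theorem and Markov's inequality, the same holds with tolerance $\tau^2/4$ for $\langle f_w,\bar f\rangle$, $\langle f_{w'},\bar f\rangle$ and $\langle\bar f,\bar f\rangle$. Thus $|\langle\tilde f_w,\tilde f_{w'}\rangle|\le\tau^2$ except with probability $e^{-c_1d}$, where $c_1=c_1(q_*,\tau)>0$. It is always at most $4$.

By Cauchy–Schwarz, for every $j\ge0$,
$$\mathbb E_{x_1,\dots,x_j}\Big|\int\prod_{i\le j}\tilde f_w(x_i)\,d\mu\Big|\le\big(\mathbb E_{w,w'}\langle\tilde f_w,\tilde f_{w'}\rangle^j\big)^{1/2}\le\tau^j+2^je^{-c_1d/2}.$$
Let $k$ be even. Expand $H_w^k$, use $\|M_{x_1}\cdots M_{x_k}\|\le1$, and write each $f_w$ as $\bar f+\tilde f_w$. This gives
$$\Big\|\int H_w^k\,d\mu\Big\|\le\sum_{j=0}^k\binom kj\|\bar f\|_{L^1}^{k-j}\big(\tau^j+2^je^{-c_1d/2}\big)\le(\beta+2\tau)^k+3^ke^{-c_1d/2}.$$
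Since $A_w\preceq(\beta+3\tau)^{-k}H_w^k$,
$$\theta_{q_*}(A)\le\Big(\frac{\beta+2\tau}{\beta+3\tau}\Big)^k+\tau^{-k}e^{-c_1d/2}.$$
Take $k$ to be the largest even integer below $c_1d/(4\log(1/\tau))$. Both terms are then exponentially small, at a rate independent of the predictor.

Finally, $H_w\preceq(\beta+3\tau)I+A_w$. By (∗), every predictor with at most $cd^2$ qubits satisfies $\mathbb E_w\operatorname{tr}(\rho_wH_w)\le\beta+3\tau+e^{-cd}$. Since $(1-\beta)/2=\frac1\pi\arccos\sqrt{q_*}$, taking $q_*$ close to $q(\alpha)$ and $\tau$ small proves the theorem. ∎
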